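# Optimal Sample Sizes for Fusion of Independent Sensors: A Staircase of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the sample size needed to learn the optimal fusion rule of a fixed number N of sensors that are independent given the input. The sensor densities are unknown, bounded, and α-Hölder in a D-dimensional input. The regression function and the joint density of the readings are s-Hölder, and the joint density is bounded away from zero. The optimal exponent of 1/ε is a staircase function of α/D. In the Lipschitz case with N ≥ 3 it falls from 5/2 to 3/2, with a plateau at 2, and it does not depend on N. The Nadaraya-Watson estimator with Haar kernels requires the exponent (N+2)/2. The estimator that attains our lower bound is not known to be efficiently computable.

**Subject Terms:** Sensor fusion, conditional independence, minimax lower bounds, Nadaraya-Watson estimator.

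## 1 Introduction

When the error densities of a sensor system are unknown, its fusion rule has to be learned from examples. Rao [8] proposed the Nadaraya-Watson estimator with Haar kernels for this task. He gave a sufficient sample size under Lipschitz conditions on the regression function and the joint density of the readings, and asked for lower bounds. For arbitrarily dependent sensors the answer is classical: the sample size is of order $\epsilon^{-(N+2)/2}$ [6, 14]. Independent sensors are set aside in [8] as an easy case. We ask how much independence actually saves.

An input $X\in[0,1]^D$ is presented to $N$ sensors, and sensor $j$ returns $Y^{(j)}\in[0,1]$ with unknown density $p_j(\cdot|X)$. The main case in [8] is $D=1$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=(Y^{(1)},\dots,Y^{(N)})$. The cost of a fusion rule $f$ is

$$I(f)=E\|X-f(Y)\|^2, \tag{1.1}$$

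which is minimized by the regression function $g(y)=E[X|Y=y]$. The goal is an estimator $\hat f$ with

$$P[I(\hat f)-I(g)>\epsilon]<\delta. \tag{1.2}$$

We keep the assumptions of [8], with a general smoothness order $s$ in place of the Lipschitz order $s=1$, and add two more:

(a) the readings are independent given $X$;

(b) each $p_j(y|x)$ is bounded, and is $\alpha$-Hölder in $x$, where $\alpha=0$ means no condition in $x$.

As in [8], the individual sensor densities need not be smooth in $y$. Put $a=\alpha/D$ and define

$$\gamma=\min_{1\le d\le N}\gamma_d,\qquad \gamma_1=\frac{2s}{2s+1},\qquad \gamma_d=\max\left\{\frac{2s}{2s+d},\ \frac{2s(1+2ad)}{4s+1}\right\}\quad(d\ge2). \tag{1.3}$$

We show that, for fixed $N$ and fixed $\delta<1/2$, a sample of order $\epsilon^{-1/\gamma}$ is necessary and sufficient for (1.2). There are no logarithmic gaps. Table 1 shows the Lipschitz case.

| range of $a=\alpha/D$ | optimal exponent $1/\gamma$ | same as for |
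|---|---|---|
| $a=0$ | $5/2$ | three arbitrary sensors |
| $0<a<1/24$ | $5/(2+12a)$ | |
| $1/24\le a\le1/16$ | $2$ | two arbitrary sensors |
| $1/16<a<1/6$ | $5/(2+8a)$ | |
| $a\ge1/6$ | $3/2$ | one sensor |

*Table 1: Exponent of $1/\epsilon$ in the optimal sample size for $s=1$ and any fixed $N\ge3$.*

Thus, when $s=1$ and $\alpha=0$, independence does not improve the exponent for up to three sensors, and further sensors do not worsen it. For larger $s$ there is a plateau for every integer $d$ with $2\le d\le N$ and $d<2s+1$. The reason is that interactions among $d$ sensors can be estimated in two ways. They can be estimated directly, at the $d$-dimensional rate, or by exploiting their near-factorization over nearby inputs. The two terms of $\gamma_d$ correspond to these methods, and the lower bound shows that nothing does better.

We now place the result among existing ones. Learning to fuse independent binary detectors was studied in [9]. For continuous readings, the closest work concerns mixtures of product densities with a hidden mixing variable. Vandermeulen and Ledent [18] obtain nearly the one-dimensional rate for finitely many components with Lipschitz factors, and Vandermeulen [17] treats countably many. Chhor, Klopp and Tsybakov [4] assume smoothness of the mixture only, as we do, in two dimensions and with a given rank. Tang et al. [15] treat discrete tensors of bounded rank. Our mixture has a continuum of rough components, and its mixing variable is observed during training. To our knowledge, neither the rate (1.3) nor the lower bound behind it has appeared before.

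The proofs borrow several ideas. Least squares over the convex hull of rank-one sign tensors was analyzed by Ghadermarzy, Plan and Yılmaz [5], following the matrix case [13]. For $\alpha=0$ our upper bound is essentially their argument combined with smoothing. Changes of rate at low smoothness are familiar for scalar integral functionals [2, 3, 10]. From that literature we take Haar expansions of multilinear functionals [7] and lower bounds based on independent perturbations in small cells [3, 11]. The rounding argument in Lemma 3.1 is the pigeonhole method of Beck [1] and Spencer [12].

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 gives a matching estimator. Section 5 contains examples, including a comparison with the Nadaraya-Watson estimator.

## 2 Preliminaries

Write $s=\ell+\theta$ with $\ell$ an integer and $0<\theta\le1$. For $F$ on $[0,1]^N$, let $\|F\|_s$ be the largest supremum norm of its partial derivatives of order at most $\ell$, plus the largest $\theta$-Hölder seminorm of those of order $\ell$. We use the standard bounds on this norm for products, and for reciprocals of functions bounded away from zero.

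Fix $s>0$, $0\le\alpha\le1$, $k>1$, $0<\mu<1$, $B>1$ and $L>0$. Let $\mathcal S$ be the class of sensor systems, with an arbitrary law of $X$, such that:

(i) $p(y|x)=\prod_{j=1}^Np_j(y^{(j)}|x)$;

(ii) $p_j\le B$, and if $\alpha>0$ then $|p_j(y|x)-p_j(y|x')|\le L\|x-x'\|_\infty^\alpha$ for all $y,x,x'$;

(iii) the density $p$ of $Y$ satisfies $p\ge\mu$ and $\|p\|_s\le k$, and each coordinate $g_t$ of $g$ satisfies $\|g_t\|_s\le k$.

Positive constants $c,C$ may change from line to line. They depend only on $N$, $D$ and the parameters above. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Since

$$I(f)-I(g)=\int\|f(y)-g(y)\|^2p(y)\,dy$$

and $\mu\le p\le k$, the excess cost is comparable to $\|f-g\|_2^2$.

We use the following form of Fano's inequality (see [16, Chapter 2]).

**Lemma 2.1** *Let $P_\sigma$, $\sigma\in\Sigma$, be probability laws with $\log|\Sigma|\ge8$ and $\mathrm{KL}(P_\sigma\|P_{\sigma^0})\le\frac18\log|\Sigma|$ for all $\sigma$ and a fixed $\sigma^0$. Let the functions $f_\sigma$ have pairwise $L^2$ distances at least $2\eta$. Then every estimator $\hat f$ satisfies $P_\sigma[\|\hat f-f_\sigma\|_2\ge\eta]\ge3/4$ for some $\sigma$.* □

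The next lemma follows from Jensen's inequality.

**Lemma 2.2** *If $Ee^{\lambda\zeta_v}\le e^A$ for some $\lambda>0$ and all $v$ in a finite set $\mathcal U$, then $E\max_v\zeta_v\le(A+\log|\mathcal U|)/\lambda$. In particular, if the $\zeta_v$ are centered and sub-Gaussian with variance proxy $\varsigma^2$, then $E\max_v\zeta_v\le\varsigma\sqrt{2\log|\mathcal U|}$.* □

Finally, a Hamming ball of radius $V/16$ in $\{\pm1\}^V$ has at most $e^{0.24V}$ points. By greedy selection, any set of at least $e^{0.6V}$ sign vectors therefore contains at least $e^{V/4}$ vectors at pairwise distance more than $V/16$.

## 3 Lower Bound

The hard systems change their behavior at input scale $n^{-1/D}$, so that few training inputs share a behavior. Information about the system then comes from joint moments of the readings. We need many systems whose moments of order less than $d$ agree exactly, and we construct these first.

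Let $d\ge2$ and $M=2^m$, and put $\mathcal Z=\mathbb F_2^m$. For $h,z\in\mathcal Z$ let $\chi_h(z)=(-1)^{h\cdot z}$. Let $\mathcal A$ be a subspace of $\mathcal Z^{d-1}$ with $\rho$ elements, and put $V=\rho M$.

A *type* is a vector $\mathbf t=(t_1,\dots,t_d)$ of nonnegative integers, and $|\mathbf t|=\sum_j t_j$. For a sign matrix $\sigma\in\{\pm1\}^{\mathcal A\times\mathcal Z}$ and a list $\mathbf z=(z_{j,\nu})_{j\le d,\,\nu\le t_j}$ of elements of $\mathcal Z$, define

$$m^\sigma_{\mathbf t}(\mathbf z)=\frac1\rho\sum_{h\in\mathcal A}\ \prod_{j<d}\prod_{\nu\le t_j}\chi_{h_j}(z_{j,\nu})\prod_{\nu\le t_d}\sigma(h,z_{d,\nu}).$$

Write $\Gamma_\sigma=m^\sigma_{(1,\dots,1)}$, and let "mean" denote the uniform average over $\mathbf z$.

**Lemma 3.1** *Suppose that $V/(M^{d-1}\log(\rho+1))$ exceeds a sufficiently large constant depending on $d$. Then there is a set $\Sigma$ of at least $e^{V/4}$ sign matrices such that all distinct $\sigma,\sigma'\in\Sigma$ satisfy:*

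*(a) $\max|\Gamma_\sigma-\Gamma_{\sigma'}|\le20\rho^{-1/2}$;*

*(b) $\operatorname{mean}(\Gamma_\sigma-\Gamma_{\sigma'})^2\ge1/(4\rho)$;*

*(c) $m_{\mathbf t}^\sigma=m_{\mathbf t}^{\sigma'}$ whenever $|\mathbf t|<d$;*

*(d) $\operatorname{mean}(m_{\mathbf t}^\sigma-m_{\mathbf t}^{\sigma'})^2\le2^{d+3+|\mathbf t|}/\rho$ for every $\mathbf t$.*

**Proof:** For uniformly random $\sigma$, each $m_{\mathbf t}^\sigma(\mathbf z)$ is an average of $\rho$ independent variables bounded by one, so its variance is at most $1/\rho$. By Markov's inequality, the bound

$$\operatorname{mean}(m^\sigma_{\mathbf t}-Em_{\mathbf t}^\sigma)^2\le2^{d+1+|\mathbf t|}/\rho$$

fails with probability at most $2^{-d-1-|\mathbf t|}$. These probabilities sum to $1/2$ over all types. Keep the matrices, at least $2^{V-1}$ in number, for which the bound holds for every $\mathbf t$. Any two of them satisfy (d).

The value $\Gamma_\sigma(\mathbf z)$ depends only on $z_d$ and on the coset of $(z_1,\dots,z_{d-1})$ modulo $\mathcal A^\perp$. Hence $\Gamma_\sigma$ is described by $V$ numbers. By Parseval's identity, the squares of the corresponding numbers $\sqrt\rho\,\Gamma_\sigma$ sum to $V$.

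Round each number $\sqrt\rho\,\Gamma_\sigma/20$ to a nearest integer. Rounding $x$ gives an integer of absolute value at most $4x^2$, so the rounded vector has $\ell_1$ norm at most $V/100$. The number of such integer vectors is at most

$$100^{V/100}\Big(\sum_{q\in\mathbb Z}100^{-|q|}\Big)^V=100^{V/100}(101/99)^V\le e^{0.07V}.$$

There are at most $CM^{d-1}$ numbers $m_{\mathbf t}^\sigma(\mathbf z)$ with $|\mathbf t|<d$, and each takes at most $\rho+1$ values. By the hypothesis and the pigeonhole principle, at least $e^{0.6V}$ of the retained matrices share all these numbers and also share their rounded vector. This gives (a) and (c).

Among these matrices choose at least $e^{V/4}$ at pairwise Hamming distance $d_H>V/16$. Parseval's identity gives $\operatorname{mean}(\Gamma_\sigma-\Gamma_{\sigma'})^2=4d_H/(\rho V)$, which proves (b). □

**Theorem 3.1** *For all sufficiently large $n$ and every estimator $\hat f$, there is a system in $\mathcal S$, with $X$ uniformly distributed, for which*

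$$P[I(\hat f)-I(g)\ge cn^{-\gamma}]\ge1/2.$$

**Proof:** Let $d$ be the smallest index with $\gamma_d=\gamma$. Sensors $d+1,\dots,N$ will output independent uniform noise. Put $\tau=\lambda n^{-\gamma/2}$, where $\lambda\le1$ is a small constant to be chosen. Constants $C$ in this proof do not depend on $\lambda$. Let $M$ be the largest power of two not exceeding $n^{\gamma/(2s)}$, so that $\tau M^s\le\lambda$.

Divide $[0,1]$ into $M$ equal intervals labeled by $\mathcal Z$, and let $z(y)$ be the label of the interval containing $y$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_M(y)=\psi(My \bmod 1)$.

If $d=1$, the usual construction applies. Take

$$p_1(y|x)=1+\tau(2x_1-1)\sigma(z(y))\psi_M(y),$$

with $\sigma$ ranging over at least $e^{M/4}$ sign vectors at pairwise distance more than $M/16$. Then $p=1$ and $g_1=\frac12+\frac\tau6\sigma(z(y^{(1)}))\psi_M(y^{(1)})$. For small $\lambda$ these systems belong to $\mathcal S$. Their regression functions are $c\tau$ apart, and the divergences between their sample laws are at most $Cn\tau^2\le C\lambda^2M$. Lemma 2.1 gives the claim.

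Assume from now on that $d\ge2$.

*Step 1: Parameters.* We have $\gamma<\gamma_{d-1}$, and the second term in the definition of $\gamma_d$ is nondecreasing in $d$. Therefore $\gamma_{d-1}=2s/(2s+d-1)$, and

$$\frac{2s}{2s+d}\le\gamma<\frac{2s}{2s+d-1},\qquad \gamma\ge\frac{2s(1+2ad)}{4s+1}. \tag{3.1}$$

Let $\rho$ be the largest power of two not exceeding $\min\{n^{1-\gamma}/M,\,M^{d-1}\}$. The first inequality in (3.1) gives $n^{1-\gamma}\le(2M)^d$, so $V=\rho M$ is of order $n^{1-\gamma}$. The strict inequality shows that $V/M^{d-1}$ grows as a positive power of $n$. Hence Lemma 3.1 applies for large $n$. Fix $\sigma^0\in\Sigma$.

Define the amplitude $\beta>0$ by $\beta^{2d}=\rho\tau^2$. The last inequality in (3.1) gives

$$\beta^{2d}\le2\lambda^2n^{1-2\gamma-\gamma/(2s)}\le2\lambda^2n^{-2ad}. \tag{3.2}$$

In particular $\beta\le1/2$ when $\lambda$ is small.

*Step 2: A random system for each $\sigma\in\Sigma$.* Let $r$ be the smallest even integer with $r^D\ge n$, and divide $[0,1]^D$ into cubes $G$ of side $1/r$. Let $b_G$ be the copy on $G$ of a fixed nonzero smooth bump with values in $[0,1]$ and compact support in the open unit cube. Let $\zeta_G$ be the sign of $x_1-\frac12$ in the interior of $G$.

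Independently for each $G$, draw a uniform $h\in\mathcal A$, uniform signs $\varepsilon_1,\dots,\varepsilon_{d-1}$, and a fair coin. Define functions on $\mathcal Z$ by

$$u_{j,G}=\varepsilon_j\chi_{h_j}\quad(j<d),\qquad u_{d,G}=\zeta_G\,\varepsilon_1\cdots\varepsilon_{d-1}\times\begin{cases}\sigma(h,\cdot)&\text{on heads,}\\-\sigma^0(h,\cdot)&\text{on tails.}\end{cases}$$

For $x\in G$ and $j\le d$, put

$$p_j(y|x)=1+\beta\, b_G(x)\,u_{j,G}(z(y))\,\psi_M(y).$$

These are densities in $y$, and the sensors are independent given $X$. Their $\alpha$-Hölder constant in $x$ is at most $C\beta r^\alpha$, which is at most $C\lambda^{1/d}$ by (3.2). Thus (i) and (ii) hold for every draw when $\lambda$ is small.

Averaging over the signs shows that the moment $E\prod_{j\le d}\prod_{\nu\le t_j}u_{j,G}(z_{j,\nu})$ vanishes unless all the $t_j$ have the same parity. In that case it equals

$$\tfrac12\,\zeta_G^{t_d}\left(m_{\mathbf t}^\sigma(\mathbf z)+(-1)^{t_d}m_{\mathbf t}^{\sigma^0}(\mathbf z)\right). \tag{3.3}$$

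*Step 3: Smoothness and separation.* For $w\in\{1,\,x_1-\frac12,\dots,x_D-\frac12\}$, let $F_w(y)=\int w(x)p(y|x)\,dx$. Expanding the product over sensors gives

$$F_w(y)=\int w\,dx+\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\beta^{|S|}\,Q_{w,S}\big((z(y^{(j)}))_{j\in S}\big)\prod_{j\in S}\psi_M(y^{(j)}),$$

where

$$Q_{w,S}(\mathbf z)=\sum_G\Big(\int_Gw\,b_G^{|S|}\Big)\prod_{j\in S}u_{j,G}(z_j).$$

Each coefficient $Q_{w,S}(\mathbf z)$ is a sum of $r^D\ge n$ independent terms bounded by $r^{-D}$, and there are polynomially many coefficients. By Hoeffding's inequality, with probability $1-o(1)$ uniformly in $\sigma$, all of them lie within $n^{-1/2}\log n$ of their expectations. Call such a draw *good*. Since $\gamma<1$, we have $n^{-1/2}\log n=o(\tau)$.

By (3.3), $EQ_{w,S}=0$ unless $S=\{1,\dots,d\}$. For this set,

$$EQ_{w,S}=\tfrac12\kappa_w(\Gamma_\sigma-\Gamma_{\sigma^0}),\qquad \kappa_w=\sum_G\zeta_G\int_Gw\,b_G^d.$$

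Here $|\kappa_w|\le1$, $\kappa_1=0$, and $\kappa:=\kappa_{x_1-1/2}\ge c$.

Lemma 3.1(a) and $\beta^d=\tau\sqrt\rho$ show that, for a good draw and large $n$, all coefficients satisfy $\beta^{|S|}|Q_{w,S}|\le11\tau$. For each $S$ the bumps have disjoint supports, so

$$\Big\|F_w-\int w\,dx\Big\|_s\le C\tau M^s\le C\lambda.$$

Since $p=F_1$ and $g_t=\frac12+F_{x_t-1/2}/p$, every good draw satisfies (iii) when $\lambda$ is small.

For a good draw we also have $p=1+o(\tau)$ and $g_1=f_\sigma+o(\tau)$ uniformly, where

$$f_\sigma(y)=\frac12+\frac{\kappa\beta^d}2\,(\Gamma_\sigma-\Gamma_{\sigma^0})\big(z(y^{(1)}),\dots,z(y^{(d)})\big)\prod_{j\le d}\psi_M(y^{(j)}).$$

By Lemma 3.1(b), $\|f_\sigma-f_{\sigma'}\|_2\ge c\tau$ for distinct $\sigma,\sigma'\in\Sigma$.

*Step 4: Divergence.* Let $P_\sigma$ be the law of the sample obtained by first drawing the system, without conditioning on a good draw, and then sampling from it. Given the inputs, readings belonging to different cubes are independent.

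Suppose that $G$ contains $\nu\ge1$ inputs $x^1,\dots,x^\nu$. The corresponding readings of the first $d$ sensors have joint density

$$q_\sigma=E\prod_{i\le\nu}\prod_{j\le d}\big(1+\beta\, b_G(x^i)\,u_{j,G}(z(y_{ij}))\,\psi_M(y_{ij})\big)\ge2^{-d\nu}.$$

Expand $q_\sigma-q_{\sigma^0}$ over the $2^{d\nu}$ subsets $\mathcal I$ of pairs $(i,j)$. Different subsets give orthogonal terms, because $\psi_M$ integrates to zero on each of the $M$ intervals.

Let $\mathbf t$ count the pairs of $\mathcal I$ belonging to each sensor. By (3.3), the term indexed by $\mathcal I$ is bounded in absolute value by $\frac12\beta^{|\mathcal I|}|m_{\mathbf t}^\sigma-m_{\mathbf t}^{\sigma^0}|$. It vanishes when $|\mathcal I|<d$, by Lemma 3.1(c). Otherwise, by Lemma 3.1(d), its squared norm is at most

$$2^{d+1}(2\beta^2)^{|\mathcal I|}/\rho\le C\beta^{2d}/\rho=C\tau^2.$$

Consequently,

$$\mathrm{KL}(q_\sigma\|q_{\sigma^0})\le\int\frac{(q_\sigma-q_{\sigma^0})^2}{q_{\sigma^0}}\le C\,4^{d\nu}\tau^2.$$

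Empty cubes contribute nothing. The count $\nu$ is binomial with mean $nr^{-D}\le1$, so $E[\nu4^{d\nu}]\le Cnr^{-D}$. Summing over cubes gives

$$\mathrm{KL}(P_\sigma\|P_{\sigma^0})\le Cn\tau^2\le C\lambda^2V.$$

For small $\lambda$, Lemma 2.1 yields a $\sigma$ with $P_\sigma[\|\hat f_1-f_\sigma\|_2\ge c\tau]\ge3/4$. Draws that are not good have probability $o(1)$. Hence, for some good draw, $\|\hat f_1-g_1\|_2\ge c\tau/2$ with probability at least $1/2$. That draw is a system in $\mathcal S$, and the theorem follows. □

## 4 A Multiscale Fusion Estimator

We estimate $p$ and the products $g_tp$ separately, and then take ratios. As in [8], a Haar system is used, but here it acts on the ordered training inputs.

Put $a^*=s/(4s+2)$. If $a\ge a^*$, then $\gamma=\gamma_1$, and $\mathcal S$ is contained in the class with $\alpha=Da^*$, which has the same $\gamma$. We may therefore assume $a\le a^*<1/4$. After discarding at most half of the sample, we also assume $n=2^J$. We write $\operatorname{av}$ for $n^{-1}\sum_{i=1}^n$.

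*Ordering the inputs.* The Hilbert curve is a surjection $H:[0,1]\to[0,1]^D$ that is Hölder of order $1/D$. For $D=1$ take the identity. Put $T_i=\min H^{-1}(X_i)$, and relabel the sample so that $T_1\le\dots\le T_n$, breaking ties by the original index.

For $0\le l\le J$, split the indices into $2^l$ consecutive blocks of equal size, and let $\mathsf E_l$ be the operator that averages a sequence over these blocks. The operators $\Delta_0=\mathsf E_0$ and $\Delta_l=\mathsf E_l-\mathsf E_{l-1}$ are orthogonal projections that sum to the identity.

Let $\omega_0(i)=1$. For $l\ge1$, let $\omega_l(i)$ be the length of the range of $T$ on the block of level $l-1$ containing $i$. Then $\omega_l\le1$ and $\operatorname{av}\omega_l\le2^{1-l}$. By Hölder's inequality,

$$\operatorname{av}\prod_j\omega_{l_j}^{\theta_j}\le2\cdot2^{-\sum_j\theta_jl_j}\qquad\text{if }\theta_j\ge0\text{ and }\sum_j\theta_j\le1. \tag{4.1}$$

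*Expanding the readings.* Let $\phi=(\phi_1,\dots,\phi_K)$ be the orthonormal Legendre basis of piecewise polynomials of degree at most $\ell$ on $K/(\ell+1)$ equal intervals. Projection onto its $N$-fold tensor product approximates $F$ in $L^2$ to within $CK^{-s}\|F\|_s$. Define

$$Z_j(i)=\phi(Y_i^{(j)}),\qquad \bar Z_j(i)=E[Z_j(i)|X_i],\qquad \xi_j=Z_j-\bar Z_j.$$

Given the inputs, all the vectors $\xi_j(i)$ are independent and centered. Let $\mathcal U=\{\pm K^{-1/2}\}^K$. At each point at most $\ell+1$ basis functions are nonzero, and each is bounded by $C\sqrt K$. Together with (ii), this gives

$$\|\xi_j(i)\|^2\le CK,\qquad |\langle v,\xi_j(i)\rangle|\le C\ \ (v\in\mathcal U),\qquad \|\Delta_l\bar Z_j(i)\|_\infty\le CK^{-1/2}\omega_l(i)^a. \tag{4.2}$$

Here $\|\cdot\|$ is the Euclidean norm, also for tensors. Define

$$\mathcal K=\operatorname{conv}\{v_1\otimes\dots\otimes v_N:v_j\in\mathcal U\},\qquad \|W\|_*=\max_{\Theta\in\mathcal K}\langle W,\Theta\rangle.$$

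*The estimator.* Suppose first that $a>0$. Fix a weight $w\in\{1,x_1,\dots,x_D\}$, and write $w_i=w(X_i)$. For $\mathbf l\in\{0,\dots,J\}^N$ put

$$\hat\Theta_{\mathbf l}=\operatorname{av}w_i\bigotimes_j\Delta_{l_j}Z_j(i),\qquad \Theta_{\mathbf l}=\operatorname{av}w_i\bigotimes_j\Delta_{l_j}\bar Z_j(i),\qquad A_{\mathbf l}=C_0\operatorname{av}\prod_j\omega_{l_j}^a.$$

By (4.2), $C_0$ can be chosen from the class parameters so that $\Theta_{\mathbf l}\in A_{\mathbf l}\mathcal K$. Let $\tilde\Theta_{\mathbf l}$ be the Euclidean projection of $\hat\Theta_{\mathbf l}$ onto $A_{\mathbf l}\mathcal K$. Let $\hat F_w$ be the function with coefficient tensor $\sum_{\mathbf l}\tilde\Theta_{\mathbf l}$.

If $a=0$, use a single term instead, with every $\Delta_{l_j}$ replaced by the identity and with radius $C_0$.

In both cases the fusion rule is

$$\hat f_t=\hat F_{x_t}/\max\{\hat F_1,\mu\},\qquad t=1,\dots,D. \tag{4.3}$$

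To analyze it, write

$$\hat\Theta_{\mathbf l}-\Theta_{\mathbf l}=\sum_{\emptyset\ne S\subseteq\{1,\dots,N\}}W_{\mathbf l,S},$$

where $W_{\mathbf l,S}$ is formed like $\Theta_{\mathbf l}$, but with $\xi_j$ in place of $\bar Z_j$ for $j\in S$. Given $\mathbf l$ and $S$, choose $j_0\in S$ with the largest level, and put

$$d=|S|,\qquad S'=S\setminus\{j_0\},\qquad \Pi=\prod_{j\in S'}2^{l_j-J},\qquad l^*=\max_{j\notin S}l_j.$$

An empty maximum is taken to be zero.

**Lemma 4.1** *Let $0<a<1/4$. Conditionally on the inputs:*

*(a) $E\|W_{\mathbf l,S}\|^2\le C(K^d/n)\,\Pi\,2^{-2al^*}$;*

*(b) if $d=1$, then $E\|W_{\mathbf l,S}\|^2\le C(K/n)\,2^{-2a\max_jl_j}$;*

*(c) if $d\ge2$, then $E\|W_{\mathbf l,S}\|_*\le C\big(\sqrt{K\Pi/n}+K/n\big)$.*

*For the single term used when $a=0$, parts (a) and (c) hold with $\Pi=1$.*

**Proof:** Put

$$U(i)=w_i\bigotimes_{j\in S'}\Delta_{l_j}\xi_j(i)\otimes\bigotimes_{j\notin S}\Delta_{l_j}\bar Z_j(i).$$

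Since $\Delta_{l_{j_0}}$ is self-adjoint, we have, up to the order of the tensor factors,

$$W_{\mathbf l,S}=\operatorname{av}\xi_{j_0}(i)\otimes\Delta_{l_{j_0}}U(i). \tag{4.4}$$

The vectors $\xi_{j_0}(i)$ are centered, independent of each other, and independent of $U$. Hence

$$E\|W_{\mathbf l,S}\|^2\le\frac{CK}n\,E\operatorname{av}\|\Delta_{l_{j_0}}U\|^2\le\frac{CK}n\,E\operatorname{av}\|U\|^2. \tag{4.5}$$

We have $E\|\Delta_l\xi_j(i)\|^2\le CK2^{l-J}$. Independence of the sensors and (4.2) then give $E\|U(i)\|^2\le CK^{d-1}\Pi\,\omega_{l^*}(i)^{2a}$. Part (a) follows from (4.1).

Part (b) is contained in (a) when $l_{j_0}\le l^*$. Otherwise, all factors of $U$ except $w$ are bounded and constant on the blocks of level $l_{j_0}-1$. Thus

$$\|\Delta_{l_{j_0}}U(i)\|\le C|\Delta_{l_{j_0}}w(i)|\le C\omega_{l_{j_0}}(i)^{a},$$

where the last step uses $a\le1/D$. The first inequality in (4.5), together with (4.1), proves (b).

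For (c), fix $v_1,\dots,v_N\in\mathcal U$ and let $\eta_j(i)=\langle v_j,\Delta_{l_j}\xi_j(i)\rangle$. Condition on $U$. By (4.2), (4.4) and Hoeffding's inequality, $\langle W_{\mathbf l,S},v_1\otimes\dots\otimes v_N\rangle$ is sub-Gaussian with variance proxy at most $Cn^{-1}\operatorname{av}\prod_{j\in S'}\eta_j^2$. There are $2^{NK}$ choices of the $v_j$. By Lemma 2.2 and Jensen's inequality, it suffices to prove

$$E\max_v\sum_{i=1}^n\prod_{j\in S'}\eta_j(i)^2\le C(n\Pi+K). \tag{4.6}$$

Each $\Delta_l$ is a difference of at most two block averages, and lowering a level decreases $\Pi$. So it is enough to prove (4.6) with $\eta_j=\langle v_j,\mathsf E_{l_j}\xi_j\rangle$.

Put $m_j=2^{J-l_j}$ and $t_j=m_j\eta_j^2$. At a given index $i$, take the $j\in S'$ for which $t_j(i)$ is largest. The product in (4.6) is at most $\Pi t_j^{d-1}$. It is also at most $Ct_j/m_j$, because the other factors are bounded. Therefore

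$$\sum_i\prod_{j\in S'}\eta_j(i)^2\le C\sum_{j\in S'}\ \sum_{\text{blocks of level }l_j}\Xi_j,\qquad \Xi_j=\min\{m_j\Pi\,t_j^{d-1},\ t_j\}.$$

For fixed $j$ and $v_j$, the $n/m_j$ summands are independent. Hoeffding's inequality gives $P[t_j>u]\le2e^{-cu}$. For a small constant $c'\le1$ it follows that

$$Ee^{c'\Xi_j}\le1+E\big[\Xi_je^{c'\Xi_j}\big]\le1+m_j\Pi\,E\big[t_j^{d-1}e^{c't_j}\big]\le1+Cm_j\Pi.$$

Thus $E\exp(c'\sum_{\text{blocks}}\Xi_j)\le e^{Cn\Pi}$. Applying Lemma 2.2 to the $2^K$ choices of $v_j$ proves (4.6).

The same arguments prove (a) and (c) when the projections are replaced by the identity $\mathsf E_J$. □

**Theorem 4.1** *With $K$ of order $n^{\gamma/(2s)}$, the estimator (4.3) satisfies*

$$\sup_{\mathcal S}E[I(\hat f)-I(g)]\le Cn^{-\gamma}.$$

**Proof:** Put $e_{\mathbf l}=\tilde\Theta_{\mathbf l}-\Theta_{\mathbf l}$. This tensor lies in $2A_{\mathbf l}\mathcal K$. Projection onto a convex set containing $\Theta_{\mathbf l}$ gives

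$$\|e_{\mathbf l}\|^2\le\sum_S\langle W_{\mathbf l,S},e_{\mathbf l}\rangle.$$

Some term on the right is at least $2^{-N}\|e_{\mathbf l}\|^2$. That term is at most $\|W_{\mathbf l,S}\|\,\|e_{\mathbf l}\|$, and also at most $2A_{\mathbf l}\|W_{\mathbf l,S}\|_*$. Hence, conditionally on the inputs,

$$E\|e_{\mathbf l}\|^2\le C\sum_SR_{\mathbf l,S},\qquad R_{\mathbf l,S}=\min\big\{E\|W_{\mathbf l,S}\|^2,\ A_{\mathbf l}E\|W_{\mathbf l,S}\|_*\big\}.$$

We claim that

$$E\Big\|\sum_{\mathbf l}e_{\mathbf l}\Big\|^2\le CR,\qquad R=\frac Kn+\sum_{d=2}^N\min\Big\{\frac{K^d}n,\ n^{-ad}\sqrt{\frac Kn}\Big\}. \tag{4.7}$$

For $a=0$ this is immediate from Lemma 4.1. For $a>0$, Minkowski's inequality reduces it to showing that $\sum_{\mathbf l}R_{\mathbf l,S}^{1/2}\le C\sqrt R$ for each $S$. We repeatedly use the fact that $\sum2^{-c\max_jk_j}$ converges when summed over tuples $(k_j)$ of nonnegative integers of a fixed length.

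If $d=1$, Lemma 4.1(b) bounds the sum by $C\sqrt{K/n}$.

Let $d\ge2$, and put $k_j=J-l_j$ for $j\in S$. Then $k_{j_0}$ is the smallest of these numbers, so $\Pi\le2^{-\max_{j\in S}k_j}$. Lemma 4.1(a) gives

$$\sum_{\mathbf l}R_{\mathbf l,S}^{1/2}\le C\sqrt{K^d/n}. \tag{4.8}$$

For a second bound, put $b=\min\{a,1/(2d)\}$. Then $0<b<1/4$ and $b(d+1)\le1$. By (4.1),

$$A_{\mathbf l}\le C\,2^{-bl^*-b\sum_{j\in S}l_j}.$$

In particular $\sum_{\mathbf l}A_{\mathbf l}^{1/2}\le C$. Moreover,

$$A_{\mathbf l}\sqrt\Pi\le Cn^{-bd}\,2^{-bl^*}\,2^{\,bk_{j_0}-(1/2-b)\sum_{j\in S'}k_j}\le Cn^{-bd}\,2^{-bl^*}\,2^{-(1/2-2b)\max_{j\in S}k_j}.$$

Lemma 4.1(c) now gives

$$\sum_{\mathbf l}R_{\mathbf l,S}^{1/2}\le C\Big(n^{-bd}\sqrt{K/n}+K/n\Big)^{1/2}. \tag{4.9}$$

If $b<a$, then $n^{-bd}\sqrt{K/n}=\sqrt K/n\le K/n$. So (4.9) also holds with $a$ in place of $b$. Together, (4.8) and (4.9) prove (4.7).

Next, $\sum_{\mathbf l}\Theta_{\mathbf l}=\operatorname{av}w_i\bigotimes_j\bar Z_j(i)$. Before relabeling, this is an average of independent, identically distributed tensors of bounded norm. By (i), its expectation is the coefficient tensor of $F_w$, where now $F_1=p$ and $F_{x_t}=g_tp$. By (iii), $\|F_w\|_s\le C$. Hence

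$$E\|\hat F_w-F_w\|_2^2\le C(K^{-2s}+R).$$

Take $K$ of order $n^{\gamma/(2s)}$. Then $K^{-2s}\le Cn^{-\gamma}$, and $\gamma\le\gamma_1$ gives $K/n\le Cn^{-\gamma}$. For $d\ge2$, the inequality $\gamma\le\gamma_d$ leaves two possibilities:

- If $\gamma\le2s/(2s+d)$, then $K^d/n\le Cn^{-\gamma}$.
- If $\gamma\le2s(1+2ad)/(4s+1)$, then $n^{-ad}\sqrt{K/n}\le Cn^{-\gamma}$.

Thus $R\le Cn^{-\gamma}$. Finally, since $p\ge\mu$ and $0\le g_t\le1$,

$$|\hat f_t-g_t|\le\mu^{-1}\big(|\hat F_{x_t}-g_tp|+|\hat F_1-p|\big),$$

which completes the proof. □

**Corollary 4.1** *The minimax expected excess cost over $\mathcal S$ is of order $n^{-\gamma}$. For each fixed $0<\delta<1/2$, the smallest sample size for which some estimator satisfies (1.2) throughout $\mathcal S$ is of order $\epsilon^{-1/\gamma}$ as $\epsilon\to0$. Both statements remain true if $X$ is known to be uniform.*

**Proof:** The upper bounds follow from Theorem 4.1 and Markov's inequality. The lower bounds follow from Theorem 3.1, since an estimator may ignore part of its sample. □

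The estimator (4.3) uses the class parameters, but it needs no information about the law of $X$. Its projections are onto polytopes with exponentially many vertices, and we make no claim about their computational cost.

## 5 Examples

**Example 1:** *The Nadaraya-Watson estimator.* Let $D=1$ and let $X$ be uniform. Take $p_1(y|x)=1+\lambda(2x-1)(2y-1)$, and let the other sensors output uniform noise. For small $\lambda>0$ this fixed system belongs to $\mathcal S$. Here $Y$ is uniform and $g(y)=\frac12+\lambda(2y^{(1)}-1)/6$.

The estimator of [8] averages the $X_i$ over cubes of side $2^{-m}$ in the space of readings, and returns zero on empty cubes. Its excess cost splits into two parts. The distance from $g$ to its cube averages contributes at least $c4^{-m}$. On a cube containing $\nu$ readings, the mean squared error in estimating the cube average is at least $c/(1+\nu)$. Jensen's inequality therefore gives, for every deterministic choice of $m$,

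$$E[I(\hat f)-I(g)]\ge c\Big(4^{-m}+\frac1{1+n2^{-mN}}\Big)\ge cn^{-2/(N+2)}.$$

For $s=1$ this rate is also attained [6, Chapter 4]. Comparison with (1.3) shows that the estimator of [8] has the optimal rate over $\mathcal S$ in exactly three cases:

- $N=1$;
- $N=2$ and $\alpha\le1/16$;
- $N=3$ and $\alpha=0$.

In every other case it loses a power of $n$. □

**Example 2:** *Sensors with a Lipschitz response.* Let $s=\alpha=1$ and $N\ge3$, so that $a=1/D$. For $D\le6$ the optimal sample size is of order $\epsilon^{-3/2}$, as for a single sensor. It is of order $\epsilon^{-2}$ for every $D$ from $16$ to $24$. The exponent increases to $5/2$ as $D$ grows. □

**Example 3:** *Higher smoothness.* For $a=0$, formula (1.3) reduces to

$$\gamma=\frac{2s}{2s+\min\{N,\,2s+1\}}.$$

Thus independence and bounded densities alone cap the effective number of sensors at $2s+1$. For each integer $d$ with $2\le d\le N$ and $d<2s+1$, we have $\gamma=2s/(2s+d)$ throughout the interval

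$$\frac{2s+1-d}{2(d+1)(2s+d)}\le a\le\frac{2s+1-d}{2d(2s+d)}.$$

For $N\ge2$, the one-sensor rate holds if and only if $a\ge s/(4s+2)$. □

## 6 Conclusions

For a fixed number of conditionally independent sensors with bounded densities, under the smoothness conditions of Section 2, the optimal sample size is of order $\epsilon^{-1/\gamma}$ with $\gamma$ given by (1.3). In the Lipschitz case the exponent never exceeds $5/2$. The Nadaraya-Watson estimator with Haar kernels has an exponent that grows linearly with the number of sensors.

Three questions remain. First, it is open whether the optimal rate can be attained in polynomial time in every regime, which would preserve the computational advantage sought in [8]. Second, our constants may grow exponentially with $N$, and their correct dependence on $N$ is not determined here. Third, the estimator requires $s$ and $\alpha$, and the cost of adapting to them is not known.
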